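# Lower bounds on the strong error for forward-backward stochastic differential equations with globally Lipschitz data

Claude

*Autonomous unpublished manuscript*

*Keywords:* Forward-backward stochastic differential equations, neural networks, strong approximation, lower error bounds, adaptive methods, and multilevel Monte Carlo.

*MSC codes:* 65C30, 60H10, 60H35, 65C05, and 65Y20.

**Abstract.** Sheridan-Methven bounded the strong error of Raissi's neural network scheme for coupled forward-backward stochastic differential equations, assuming that the solution $u$ of the associated partial differential equation and its gradient are bounded. We determine how far the gradient assumption can be relaxed in dimensions $d\ge4$.

We construct a uniquely solvable system with smooth, globally Lipschitz coefficients, an orthogonal diffusion matrix, no driver, and a linear terminal condition. For this system, every method using on average $N$ adaptively chosen values of the Brownian motion has a mean error of at least a negative power of $\log N$.

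We then consider non-degenerate Lipschitz systems whose drift is independent of $Z$ and for which $u$ grows at most linearly. In this class, a non-decreasing bound $\Gamma(|x|)$ on $|\nabla u|$ guarantees a polynomial strong rate if and only if $\Gamma(R)=O(\log R)$. If the gradient may grow linearly, the slowest possible rate is $\exp(-\Theta((\log\log N)^2))$. Corresponding lower bounds hold in terms of the network's uniform error.

## 1 Introduction

For a stochastic differential equation with globally Lipschitz coefficients, the Euler-Maruyama scheme converges strongly with order $\frac12$. This hypothesis can be checked from the model alone, and the conclusion supplies the variance decay needed for multilevel Monte Carlo [7].

In a coupled forward-backward system, the coefficients of the forward process $X$ also depend on the backward process $Y_t=u(t,X_t)$, where $u$ solves a partial differential equation. Raissi [17] replaces $u$ by a neural network and then applies the Euler-Maruyama scheme. For a network with uniform error $\epsilon_\theta$, Sheridan-Methven [19, theorem 3.6] bounds the strong error by a multiple of
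$$\max\{\epsilon_\theta,\Delta t^{1/2}\}.$$
The proof is written in one dimension, a restriction presented there as a matter of notation.

That work uses two different hypotheses on the unknown function $u$. Its Feynman-Kac theorem and its bound for decoupled systems [19, theorems 2.1 and 3.2] allow $u$ and $\nabla u$ to grow linearly. Its bounds for coupled systems require both to be bounded. One might hope that linear growth suffices in the coupled case too, or that Lipschitz data and non-degenerate noise suffice by themselves. We show that both hopes fail for $d\ge4$, for every method based on values of the Brownian motion.

### 1.1 Contributions of this report

*A logarithmic barrier for Lipschitz data:* For $d\ge4$ we give a uniquely solvable, globally Lipschitz system with an orthogonal diffusion matrix whose optimal strong error lies between two negative powers of $\log N$ (theorem 3.8). To our knowledge, this is the first globally Lipschitz forward-backward system shown to admit no polynomial strong rate.

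*The exact growth threshold:* Suppose that the drift is independent of $Z$ and that $u$ grows at most linearly. Gradient growth $o(\log|x|)$ costs only an arbitrarily small loss in the exponent of the bound in [19], and growth $O(\log|x|)$ still gives a polynomial rate (theorem 3.2). For $d\ge4$, no weaker growth bound does (corollary 3.8.1).

*The sharp rate under linear growth:* Under the Feynman-Kac hypothesis of [19], in the same class, we obtain upper and lower bounds of the form $\exp(-c(\log\log N)^2)$. They differ only in the constant $c$.

*Consequences for training and multilevel methods:* Our examples are equally sensitive to the network's error. They also exclude geometric decay of multilevel variances, and show that small residuals need not give a polynomially small error.

### 1.2 Structure of this report

*Section 2:* Sets out the problem, the admissible methods, and the previous research.

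*Section 3:* Proves the upper bounds, constructs the examples, and proves the lower bounds.

*Section 4:* Lists the questions we leave unanswered.

*Section 5:* Gives our conclusions.

## 2 Mathematical preliminaries

### 2.1 Forward-backward stochastic differential equations

Let $W$ be a $d$-dimensional Brownian motion and let $X_0\in\mathbb R^d$ be deterministic. We consider
$$
\begin{aligned}
dX_t&=a(t,X_t,Y_t)\,dt+b(t,X_t,Y_t)\,dW_t,\\
dY_t&=\phi(t,X_t,Y_t,Z_t)\,dt+Z_t^\top dW_t,\qquad Y_T=g(X_T),
\end{aligned}\tag{2.1}
$$
where $Y$ is scalar. As in the proofs of [19], the drift $a$ does not depend on $Z$. An adapted solution is *square-integrable* if
$$\mathbb E\Big(\sup_t|X_t|^2+\sup_t|Y_t|^2+\int_0^T|Z_t|^2dt\Big)<\infty.$$

**Assumption 2.1.** The functions $a,b,\phi,g$ are continuous, and globally Lipschitz in their spatial arguments uniformly in time. For $h=a$ and $h=b$,
$$|h(t,x,y)-h(s,x,y)|\le C(1+|x|+|y|)|t-s|^{1/2}.$$

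**Assumption 2.2.** The matrix $b$ has a uniformly bounded inverse.

**Assumption 2.3.** There is a square-integrable solution with $Y_t=u(t,X_t)$ for some $u\in C^{1,2}([0,T]\times\mathbb R^d)$.

**Definition 2.1.** A system is *regular* if it satisfies assumptions 2.1–2.3. Let $\Gamma\colon[0,\infty)\to[1,\infty)$ be non-decreasing. A regular system has *growth $\Gamma$* if, for some $C$,
$$|u(t,x)|\le C(1+|x|)\quad\text{and}\quad|\nabla u(t,x)|\le C\,\Gamma(|x|).$$

The growth condition in the Feynman-Kac theorem of [19] is the case $\Gamma(R)=1+R$.

### 2.2 Neural network simulations

We model a trained network by a deterministic measurable function $\hat u$ with $\sup|\hat u-u|\le\epsilon_\theta\le1$, following [19, assumption 3.2]. No particular architecture is imposed. With $\Delta t=T/N$ and $t_n=n\Delta t$, Raissi's scheme starts at $\widehat X_0=X_0$ and sets
$$
\begin{aligned}
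\widehat Y_n&=\hat u(t_n,\widehat X_n),\\
\widehat X_{n+1}&=\widehat X_n+a(t_n,\widehat X_n,\widehat Y_n)\Delta t+b(t_n,\widehat X_n,\widehat Y_n)\Delta W_n.
\end{aligned}\tag{2.2}
$$
We write
$$\eta=\max\{\epsilon_\theta,\Delta t^{1/2}\},\qquad\mathcal E=\max_{n\le N}\big(|X_{t_n}-\widehat X_n|+|Y_{t_n}-\widehat Y_n|\big).$$
The error that can remain when the time step tends to zero is
$$e_\infty(\epsilon)=\sup_{\hat u}\,\liminf_{N\to\infty}\mathbb E|Y_T-\widehat Y_N|,$$
where the supremum is over all $\hat u$ with $\sup|\hat u-u|\le\epsilon$.

### 2.3 General simulation methods

**Definition 2.2.** A *method* evaluates $W$ at finitely many times and returns a real number $P$. Each evaluation time, the decision to stop, and the output are measurable functions of the values already seen and of an independent random seed. The *cost* is the expected number of evaluations. The *minimal error* $e_N$ is the infimum of $\mathbb E|Y_T-P|$ over all methods of cost at most $N$.

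A method may know $u$ exactly and may perform unlimited computation. A lower bound on $e_N$ therefore applies to (2.2) with any network, and to its variants on non-uniform or path-dependent grids.

### 2.4 Previous research

For non-degenerate systems with Lipschitz data, Delarue [3] showed that $u$ is bounded and Lipschitz when $g$ is bounded and the coefficients are bounded in $x$. The coefficients in our examples are bounded in $x$, but $g$ is linear.

Existing numerical analyses of coupled systems also need more than Lipschitz data. Bender and Zhang [2], Han and Long [9], and Negyesi et al. [16] use conditions of weak coupling or monotonicity, and Reisinger et al. [18] obtain residual-based estimates under structural conditions. Bender and Flierl [1] recently treated strong coupling, assuming bounded forward coefficients and bounded first and second spatial derivatives of $u$. Zhang [22] proves sharp polynomial rates on deterministic grids under a contraction condition.

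For forward equations, Hairer et al. [8] showed that the Euler-Maruyama scheme can fail to have any polynomial rate. Jentzen et al. [11] obtained arbitrarily slow rates for all non-adaptive methods, and Yaroslavtseva [20] did so for adaptive methods. Slowly convergent examples are also known in two dimensions [6] and in one [4]. Closest to our growth conditions is an example of Müller-Gronbach and Yaroslavtseva [15] with linearly growing derivatives. Its non-adaptive error is at least of order $(\log N)^{-2}$, but an adaptive method attains order one. All these forward examples necessarily have coefficients that are not globally Lipschitz.

We borrow several ideas. Activating different mechanisms on successive time intervals comes from [8, 11], and our treatment of adaptive evaluations follows [20]. Rotating the noise to create pathwise instability is in the spirit of Tanaka's equation and of Li and Scheutzow [14]. Adding an angular correction to the logarithm of a distance is a standard device for Lyapunov exponents [13]. Our upper bounds use routine localisation, as in [10, 21]. The new step is to generate the instability from Lipschitz data, through a scalar function $u$ that is constrained to solve the backward equation.

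## 3 Numerical analysis

### 3.1 Convenient notation

The letters $c$ and $C$ denote positive constants that may change between occurrences. They may depend on the system, but not on $N$, $\epsilon_\theta$, or the parameters $R$, $L$, $k$, and $r$ below. As in [19], $f\preceq h$ means $f\le Ch$. We write $\langle y\rangle=(1+y^2)^{1/2}$, denote the Laplacian by $\Delta_x$, and use superscripts for the components of processes.

We use two standard estimates (see [12] for background). A continuous local martingale $M$ starting at zero, with quadratic variation $[M]$, satisfies
$$\mathbb P\Big(\sup_t\big(M_t-\lambda[M]_t\big)\ge x\Big)\le e^{-2\lambda x}\qquad(\lambda,x>0).\tag{3.1}$$
In particular, bounded quadratic variation gives Gaussian tails. Also, a Brownian motion stays within a distance $\rho$ of its starting point until time $s$ with probability at least $\exp(-C(1+s/\rho^2))$. We call this the small ball estimate.

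### 3.2 Strong error bounds

**Lemma 3.1.** *For a regular system, put $\Xi=\sup_t(|X_t|+|Y_t|)$. If $L\ge1$ bounds $|\nabla u|$ on the set where $|x|+|u(t,x)|\le R+2$, then*
$$\mathbb E(1\wedge\mathcal E^2)\le e^{CL^2}\eta^2+\mathbb P(\Xi>R).$$

**Proof.** Suppose that $|x|+|u(t,x)|\le R$ and $|x-x'|\le1/L$. By continuity, the segment from $x$ to $x'$ remains in the stated set, so $|u(t,x)-u(t,x')|\le L|x-x'|$.

Let $\iota$ be the first index at which $|X_{t_n}|+|Y_{t_n}|>R$ or $|X_{t_n}-\widehat X_n|>1/L$, with $\iota=\infty$ if there is none. For $n<\iota$,
$$|Y_{t_n}-\widehat Y_n|\le L|X_{t_n}-\widehat X_n|+\epsilon_\theta.$$
Since $X$ and $Y$ are Itô processes with square-integrable coefficients,
$$\sum_n\int_{t_n}^{t_{n+1}}\mathbb E\big(|X_t-X_{t_n}|^2+|Y_t-Y_{t_n}|^2\big)dt\preceq\Delta t.$$
Put $M_n=\max_{j\le n\wedge\iota}|X_{t_j}-\widehat X_j|$. Assumption 2.1, Doob's inequality, and Itô's isometry give
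$$\mathbb EM_n^2\preceq\eta^2+L^2\Delta t\sum_{j<n}\mathbb EM_j^2,$$
so $\mathbb EM_N^2\le e^{CL^2}\eta^2$ by Grönwall's inequality.

On $\{\Xi\le R\}$, either $\iota$ is finite and $LM_N>1$, or $\mathcal E\le2LM_N+\epsilon_\theta$. In both cases $1\wedge\mathcal E\le2LM_N+\epsilon_\theta$, and the claim follows. ∎

**Theorem 3.2.** *For a regular system of growth $\Gamma$ in any dimension, the following hold for small $\eta$.*

1. *If $\Gamma(R)=o(\log R)$, then $\mathbb E\mathcal E\preceq\eta^\gamma$ for every fixed $\gamma<1$.*
2. *If $\Gamma(R)=O(\log R)$, then $\mathbb E\mathcal E\preceq\eta^\gamma$ for some $\gamma>0$.*
3. *If $\Gamma(R)=1+R$, then $\mathbb E\mathcal E\preceq\exp(-c(\log\log(1/\eta))^2)$.*

**Proof.** After substituting $u$ or $\hat u$, the forward coefficients grow at most linearly in $x$. The usual moment bounds give $\mathbb E\mathcal E^2\preceq1$. The process $\log(1+|X_t|^2)$ has bounded drift and diffusion, so (3.1) gives $\mathbb P(\Xi>R)\preceq\exp(-c\log^2R)$ for $R\ge1$.

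Since $\mathcal E\le(1\wedge\mathcal E)(1+\mathcal E)$, the Cauchy-Schwarz inequality and lemma 3.1 yield
$$\mathbb E\mathcal E\preceq\exp\big(C\,\Gamma(R+2)^2\big)\,\eta+\exp(-c\log^2R).$$
For the first two claims take $\log^2R=\lambda\log(1/\eta)$, with the constant $\lambda$ large and small respectively. For the third take $R^2=\lambda\log(1/\eta)$ with $\lambda$ small. ∎

### 3.3 A family of Lipschitz systems

We now take
$$d=4,\qquad T=9,\qquad X_0=0,\qquad\phi=0,\qquad g(x)=x_1.$$
We identify $x\in\mathbb R^4$ with $(x_1+ix_2,\,x_3+ix_4)\in\mathbb C^2$. A complex number $b$ then acts as a real matrix with transpose $\bar b$ and $bb^\top=|b|^2I$. Note that $ie_1=e_2$.

The idea is to write the graph of $u$ as $x_1=F(t,y)$, so that a steep $u$ corresponds to a flat $F$. Moving this graph horizontally requires the drift $\partial_tF(t,y)$, which can remain Lipschitz in $y$ however steep $u$ becomes.

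*Switches.* Fix smooth functions $\chi_1,\dots,\chi_4\colon[0,9]\to[0,1]$ as follows.

| Switch | Requirements | Purpose |
|---|---|---|
| $\chi_1$ | Equals 1 on $[0,1]$ and nowhere else, and vanishes on $[2,9]$ | Gives $Y$ heavy tails |
| $\chi_2$ | Equals 1 on $[9/4,11/4]$ and vanishes outside $[2,3]$ | Stores an integral of $W^1$ in $X^2$ |
| $\chi_3$ | Equals 1 on $[4,8]$ and nowhere else, is non-decreasing on $[3,4]$, and vanishes on $[0,3]$ and at 9 | Makes $u$ steep |
| $\chi_4$ | Equals 1 on $[6,7]$ and vanishes outside $[5,8]$ | Amplifies small differences |

*Parameters.* There are three systems. System I depends on a number $p\ge2$, and system III on a non-decreasing function $\Gamma\ge1$. For $k\ge1$ put $R_k=100\cdot8^k$ and use the following values.

| System | $\kappa$ | $G_k$ | $\nu_k$ | $I_k$ |
|---|---|---|---|---|
| I | $1/(18(p+1)^2)$ | $8^k$ | $1$ | $k$ |
| II | $0$ | $8^k$ | $1$ | $k^2$ |
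| III | $0$ | $\min\{\Gamma(8^k),k^2\}$ | $\min\{k,G_k\}$ | $k^2$ |

In each case $1\le\nu_k\le G_k$, $\nu_kG_k\le8^k$, and $\nu_k^2\le I_k$.

*Slopes.* Let $\omega\colon\mathbb R\to[0,1]$ be smooth, supported in $[1,7]$, and equal to 1 on $[2,6]$. Define
$$\sigma_0(y)=\langle y\rangle(1+\kappa\log\langle y\rangle)^{1/2},\qquad\sigma_1(y)=1+\sum_{k\ge1}(G_k-1)\,\omega(y/R_k),$$
and $f_j(y)=\int_0^ydz/\sigma_j(z)$ for $j=0,1$. With $Q=1+\kappa\log\langle y\rangle$, differentiation gives
$$\sigma_0\sigma_0''=\frac{y^2}{\langle y\rangle^2}\Big(\frac\kappa2-\frac{\kappa^2}{4Q}\Big)+\frac{Q+\kappa/2}{\langle y\rangle^2}\in[0,C].\tag{3.2}$$
The function $\sigma_1$ equals $G_k$ on the *plateau* $[2R_k,6R_k]$. It equals 1 on $(-\infty,R_1]$ and on each $[7R_k/8,R_k]$. Consequently
$$1\le\sigma_1\le\langle y\rangle,\qquad|\sigma_1^{(j)}|\le C_j\langle y\rangle^{1-j},\qquad|y|/64\le|f_1(y)|\le|y|.\tag{3.3}$$

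Define $S(t,y)$ and $\beta(t,y)$ by
$$
\begin{aligned}
\frac1S&=1-\chi_1-\chi_3+\frac{\chi_1}{\sigma_0}+\frac{\chi_3}{\sigma_1},&\beta&=1&&\text{in system I},\\
\frac1S&=1-\chi_3+\frac{\chi_3}{\sigma_1},&\beta&=1+\chi_1(\sigma_0-1)&&\text{in systems II and III}.
\end{aligned}
$$
Put $F(t,y)=\int_0^ydz/S(t,z)$. Since $1\le S\le\sigma_0$, each $F(t,\cdot)$ is a diffeomorphism of $\mathbb R$.

*The function $u$.* Choose a smooth function $\psi$, which is $2\pi$-periodic in each coordinate, such that $|\psi|\le\frac12$, $|\nabla\psi|\le\frac12$, and
$$\psi(x)=c_0\big(\sinh x_1\sin x_2+\cosh(\sqrt2x_1)\sin x_3\sin x_4\big)\quad\text{for }|x_1|\le2.$$
This is possible for a small $c_0>0$, by cutting off in $x_1$. The displayed function is harmonic, and equals $c_0(x_1x_2+x_3x_4)+O(|x|^4)$ near zero. Define $\zeta$ and $u$ by
$$\zeta(t,x)=x_1+\chi_4(t)\psi(x),\qquad F(t,u(t,x))=\zeta(t,x).\tag{3.4}$$

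*The coefficients.* Let $\omega_0\colon\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$, and equal to 1 on $[-\frac12,\frac12]$. Set
$$J_k=2\pi\mathbb Z\cap f_1\big([\tfrac52R_k,\tfrac{11}2R_k]\big),\qquad v(y)=1+\sum_{k\ge1}\sum_{j\in J_k}(\nu_k-1)\,\omega_0(f_1(y)-j),$$
and $\vartheta(y)=\int_0^ydz/v(z)$. The summands have disjoint supports inside the plateaus, where $f_1$ has slope $1/G_k$. As $\nu_k\le G_k$, each derivative of $v$ of positive order is bounded. Also $1\le v(y)\preceq\log(2+|y|)$. Finally, define
$$
\begin{aligned}
a(t,x,y)&=\frac{\partial_tF(t,y)-\partial_t\zeta-\frac12\Delta_x\zeta-\frac12|\nabla\zeta|^2\,\partial_yS(t,y)}{\partial_1\zeta}\,e_1+\chi_2(t)\,y\,e_2,\\
b(t,y)&=\beta(t,y)\,\big(1+\chi_4(t)(v(y)-1)\big)\,e^{i\chi_4(t)\vartheta(y)}.
\end{aligned}\tag{3.5}
$$
In system I the diffusion is just the rotation $b=e^{i\chi_4(t)y}$.

**Lemma 3.3.** *The coefficients (3.5) are smooth, each of their spatial derivatives of positive order is bounded, and $|a|+|b|\preceq\langle y\rangle$. Assumptions 2.1 and 2.2 hold, and*
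$$\partial_tu+a(t,x,u)^\top\nabla u+\tfrac12|b(t,u)|^2\Delta_xu=0,\qquad u(9,x)=x_1.\tag{3.6}$$
*The bounds of definition 2.1 hold with $\Gamma(R)=1+R$ in system II, and with the given $\Gamma$ in system III.*

**Proof.** We begin with $S$. The estimates $|h^{(j)}|\le C_jh\langle y\rangle^{-j}$ hold for $h=\sigma_0$, and are preserved by reciprocals and convex combinations. For $t\le3$ we thus have $|\partial_y^jS|\le C_j\sigma_0\langle y\rangle^{-j}$, which is bounded for $j\ge2$. On this interval $\partial_tS$ is either zero or $\chi_1'(1-1/\sigma_0)S^2$, so $|\partial_t\partial_yS|\preceq\sigma_0^2/\langle y\rangle$.

For $t\ge3$ we have $S=h_\lambda(\sigma_1)$, where $\lambda=1-\chi_3$ and $h_\lambda(s)=s/(1+\lambda(s-1))$. For $s\ge1$,
$$h_\lambda\le\min\{s,1/\lambda\},\qquad0\le h_\lambda'\le1,\qquad|h_\lambda''|\le2\lambda,\qquad|\partial_\lambda h'_\lambda|\preceq s,\tag{3.7}$$
and the higher derivatives in $s$ are bounded uniformly in $\lambda$. By (3.3), each $\partial_y^jS$ with $j\ge1$ is then bounded, and $|\partial_t\partial_yS|\preceq\langle y\rangle$.

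The function $\partial_y\partial_tF=\partial_t(1/S)$ is bounded together with its $y$-derivatives, and $|\partial_tF|+|\partial_t^2F|\preceq|y|$. The drift depends on $x$ only during $[5,8]$. There $\partial_tF=0$, $\partial_yS$ is bounded, and $\partial_1\zeta\ge\frac12$. This proves the spatial bounds for $a$.

For $b$ these bounds are immediate outside $[5,8]$. Within that interval they follow from
$$\partial_yb=\chi_4\,e^{i\chi_4\vartheta}\big(v'+i\chi_4+i(1-\chi_4)/v\big),$$
and we also have $|b|\le v$ and $|\partial_tb|\preceq v\langle y\rangle$ there.

The preceding estimates show that $b$, and each term of $a$, is a function $h$ with $\sup_t|h|\,\sup_t|\partial_th|\preceq\langle y\rangle^2$. Hence $|h(t)-h(s)|^2\preceq\langle y\rangle^2|t-s|$, which completes assumption 2.1. Assumption 2.2 holds because $|b|\ge1$.

Differentiating (3.4), with $S$ and $F$ evaluated at $(t,u)$, gives
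$$\nabla u=S\nabla\zeta,\qquad\partial_tu=S(\partial_t\zeta-\partial_tF),\qquad\Delta_xu=S\big(\Delta_x\zeta+|\nabla\zeta|^2\partial_yS\big).\tag{3.8}$$
Since $u=x_1$ when $\chi_2\neq0$, it follows that $\partial_tu+a^\top\nabla u+\frac12\Delta_xu=0$. To obtain (3.6), it remains to check that $\Delta_xu=0$ wherever $|b(t,u)|\ne1$. There are two cases.

- If $\beta\neq1$, then $u(t,\cdot)=x_1$.
- If $\chi_4\neq0$ and $v(u)\ne1$, then $u$ lies on a plateau, so $\partial_yS=0$. Also $\zeta=f_1(u)$ is within 1 of $2\pi\mathbb Z$. Thus $x_1$ is within $\frac32$ of $2\pi\mathbb Z$, and $\Delta_x\zeta=0$.

In systems II and III we have $S\le\sigma_1$. Therefore $|u|\le64(|x|+1)$ and $|\nabla u|\le2\sigma_1(u)$, which settles system II. If $\sigma_1(u)\ne1$, then $u\in[R_k,7R_k]$ for some $k$, and so $|x|\ge8^k$. In system III this gives $\sigma_1(u)\le G_k\le\Gamma(|x|)$. ∎

**Lemma 3.4.** *Each system has exactly one square-integrable solution, and it satisfies $Y_t=u(t,X_t)$. The variable $\Xi$ has a finite $p$-th moment in system I, and finite moments of all orders in systems II and III.*

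**Proof.** *Existence.* Substitute $y=u(t,x)$ in the forward equation. The resulting coefficients are smooth, so there is a unique strong solution up to explosion. By (3.6) and (3.8), $Y=u(t,X)$ is a local martingale whose integrand satisfies
$$|Z|\le2S|b|\le2\sigma_0(Y).\tag{3.9}$$

Let $q(t)=p+1-t/9$, where $p\ge2$ is arbitrary in systems II and III. The drift of $\langle Y\rangle^{q(t)}$ is at most
$$\langle Y\rangle^{q(t)}\Big(-\tfrac19\log\langle Y\rangle+2(p+1)^2(1+\kappa\log\langle Y\rangle)\Big)\le2(p+1)^2\langle Y\rangle^{q(t)}.$$
Localisation, Grönwall's inequality, and Doob's inequality bound $\mathbb E\sup|Y|^p$. Since $|a|+|b|\preceq\langle Y\rangle$, the Burkholder-Davis-Gundy inequality then bounds $\mathbb E\sup|X|^p$. There is therefore no explosion, and the solution is square-integrable.

*Uniqueness.* Let $(X,Y,Z)$ be any square-integrable solution, and put $\bar Y=u(t,X)$. It suffices to show that $\bar Y=Y$, because $X$ then solves the forward equation just considered.

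Write $\mathsf Dh=(h(t,\bar Y)-h(t,Y))/(\bar Y-Y)$, with value zero when $\bar Y=Y$. By Itô's formula and (3.6), $\bar Y-Y$ has drift $-\Lambda(\bar Y-Y)$, where $\Lambda=\Lambda_1+\Lambda_2+\Lambda_3$ and
$$\Lambda_1=S(t,\bar Y)\,\mathsf D(\partial_tF),\qquad\Lambda_2=-\tfrac12|\nabla\zeta|^2S(t,\bar Y)\,\mathsf D(\partial_yS),\qquad\Lambda_3=\tfrac12\Delta_xu\,\mathsf D(|b|^2).$$
On any interval $[s,s']$, the process
$$\exp\Big(\int_s^t\Lambda\Big)(\bar Y_t-Y_t)\tag{3.10}$$
is thus a local martingale. If it is dominated by an integrable variable and vanishes at $s'$, it vanishes throughout. Domination holds in particular when $\Lambda$ is bounded above and $|\bar Y|\preceq1+|X|$. The latter bound holds for $t\ge2$ in all three systems.

For $t\ge3$, (3.3) and (3.7) give
$$S(t,\bar y)\,|\partial_yS(t,\bar y)-\partial_yS(t,y)|\preceq|\bar y-y|+\langle\bar y\rangle|\sigma_1'(\bar y)-\sigma_1'(y)|\preceq|\bar y-y|.$$
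The last step uses the bound on $\sigma_1''$ when $|\bar y-y|\le\langle\bar y\rangle/2$, and the bound on $\sigma_1'$ otherwise. Hence $\Lambda_2$ is bounded on $[3,9]$. We now work backwards from $\bar Y_9=Y_9$.

*The interval $[8,9]$.* On $[s,9]$ with $s>8$, the function $S$ is bounded and $\Lambda_3=0$. So $\Lambda$ is bounded and $\bar Y=Y$ there. Continuity extends this to time 8.

*The interval $[5,8]$.* Here $\Lambda_1=0$. In systems I and II also $\Lambda_3=0$, and we are done. In system III,
$$|\Lambda_3|\preceq\sigma_1(\bar Y)\big(v(Y)+v(\bar Y)\big)\preceq\log^3(2+|X|+|Y|).$$
On this interval $a$ is bounded and $|b|\le v(Y)$. Chebyshev's inequality gives $\mathbb P(\sup v(Y)>\sqrt R)\preceq e^{-c\sqrt R}$. Together with (3.1), this yields
$$\mathbb P\Big(\sup_{[5,8]}|X-X_5|>R\Big)\preceq e^{-c\sqrt R}.$$
Restricted to the event $\{|X_5|\le j\}$, both $\sup_{[5,8]}|X|$ and $Y_8=u(8,X_8)$ therefore have $L^q$-norms at most $C_jq^2$ for all $q\ge2$. Doob's inequality gives the same for $\sup_{[5,8]}|Y|$. These suprema thus have stretched exponential tails, so (3.10) is integrably dominated on that event. Letting $j\to\infty$ gives $\bar Y=Y$.

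*The interval $[2,5]$.* Here $\Lambda_3=0$ and $\Lambda_2$ is bounded. Also $\Lambda_1\le0$, because $\partial_y\partial_tF=\chi_3'(1/\sigma_1-1)\le0$. So $\bar Y=Y$.

*The interval $[0,2]$.* In systems II and III we have $\Lambda=0$ and $\bar Y=X^1$. In system I, the argument used on $[8,9]$ covers $[1,2]$.

It remains to treat $[0,1]$ in system I. There $\Lambda=\Lambda_2\le0$ by (3.2), so we need only show that $\sup|\bar Y|$ is integrable. As a function of $x=f_0(y)$, the quantity $\ell=\log\langle y\rangle$ satisfies $|d\ell/dx|\le(1+\kappa\ell)^{1/2}$. Since $\kappa\le\frac14$, this gives
$$\ell\le|x|+\kappa x^2/4\le4+x^2/8.$$
Let $W^*$ and $Y^*$ be the suprema of $|W^1|$ and $|Y|$ on $[0,1]$. From $dX^1=-\frac12\sigma_0'(Y)\,dt+dW^1$ and $|\sigma_0'|\le2\sqrt Q$, we obtain $|X^1|\le W^*+(1+\kappa\log\langle Y^*\rangle)^{1/2}$. Hence
$$\sup_{[0,1]}|\bar Y|\preceq e^{(W^*)^2/4}\langle Y^*\rangle^{1/16}.$$
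This is integrable by Hölder's inequality with exponents $\frac32$ and $3$. ∎

### 3.4 Sensitivity to small perturbations

We first estimate the probability of reaching a region where $u$ is steep.

**Lemma 3.5.** *Fix $\rho_0\in(0,1)$. Let $\mathcal A_k$ be the event that $|X_5-x^*|\le\rho_0$ for some $x^*\in2\pi\mathbb Z^4$ with $x_1^*\in J_k$. Then $\mathbb P(\mathcal A_k)\ge e^{-CI_k}$, where $C$ may depend on $\rho_0$.*

**Proof.** On $[0,1]$ we have $dY=\sigma_0(Y)\,dW^1$ in all three systems. Thus $f_0(Y)$ has unit diffusion and drift function $\mu=-\frac12\sigma_0'\circ f_0^{-1}$. We have $\mu(0)=0$, and $\mu'$ is bounded by (3.2). By Girsanov's theorem and Itô's formula, the density of its law relative to Wiener measure, at a path $B$, is
$$\exp\Big(\int_0^{B_1}\mu(z)\,dz-\frac12\int_0^1(\mu'+\mu^2)(B_t)\,dt\Big)\ge\exp\big(-C(1+\sup|B|^2)\big).$$

The interval $f_0([\frac72R_k,\frac92R_k])$ has length at least $c/\sqrt k$ and lies in $[0,C\sqrt{I_k}]$. Conditionally on $B_1$, we have $\sup|B|\le|B_1|+1$ with probability at least $c$. Therefore
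$$\mathbb P\big(Y_1\in[\tfrac72R_k,\tfrac92R_k]\big)\ge e^{-CI_k}.$$

While $Y$ lies in $[3R_k,5R_k]$, its quadratic variation grows at rate at most $CkR_k^2$, by (3.9). Write $Y$ as a time-changed Brownian motion and use the small ball estimate. Conditionally on the last event, $Y$ stays in this band during $[1,4]$ with probability at least $e^{-Ck}$.

During $[4,5]$ we have $dX=dW$ for as long as $Y$ remains on the plateau, where $u$ has slope $G_k\le R_k/100$. Let $x^*$ be a point of $2\pi\mathbb Z^4$ nearest to $X_4$. If $Y_4\in[3R_k,5R_k]$, then $x_1^*\in J_k$. With conditional probability at least $c$, the path $X_4+W_t-W_4$ stays within 10 of $X_4$ and ends within $\rho_0$ of $x^*$. Along such a path $Y$ remains on the plateau. Multiplying the three probabilities proves the claim. ∎

For $r>0$, let $\widetilde X$ solve the forward equation with $y=u(t,x)$ on $[3,9]$, driven by the same Brownian motion and started from
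$$\widetilde X_3=X_3+re_2.$$
Put $\widetilde Y=u(t,\widetilde X)$. Since $\widetilde Y_3=Y_3$, the existence proof in lemma 3.4 shows that $\widetilde Y$ is a martingale, bounded in $L^2$ uniformly in $r$. Define
$$\mathcal S(r)=\mathbb E\big(1\wedge|Y_9-\widetilde Y_9|\big).$$

**Lemma 3.6.** *There are constants $\rho_0,C_0,C>0$ such that $\mathcal S(r)\ge e^{-CI_k}$ whenever*
$$G_k\ge C_0\nu_k\quad\text{and}\quad\exp(-\nu_kG_k/C_0)\le r\le\rho_0.$$

**Proof.** Write $G=G_k$, $\nu=\nu_k$, and $K=G/\nu$. We will choose a small radius $\rho\le\frac14$, then $\rho_0\le\rho/3$, and finally $C_0$, all independently of $k$ and $r$.

The coefficients do not depend on $x_2$ before time 5, so $\widetilde X_5=X_5+re_2$ and $\widetilde Y_5=Y_5$. We condition on the history up to time 5 and work on $\mathcal A_k$. Let $\mathcal B$ be the open ball of radius $\rho$ about $x^*$.

On $[5,7]\times\mathcal B$ we have $u=\text{const}+G\zeta$ and $v(u)=\nu$. After substituting $u$, the drift there is $-\chi_4'\psi\,e_1/\partial_1\zeta$. It vanishes at $x^*$ and has a Lipschitz constant independent of $k$. The diffusion is
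$$m(t,x)=\big(1+\chi_4(\nu-1)\big)\exp\big(i\chi_4\cdot(\text{const}+K\zeta)\big).$$

Let $\tau$ be the first time after 5 at which either path leaves $\mathcal B$ or $|Y-\widetilde Y|=1/G$, capped at 7. Up to this time, let $m$ and $\widetilde m$ be the diffusions along the two paths, and define
$$D=X-\widetilde X,\qquad\delta=\frac{Y-\widetilde Y}G=\zeta(t,X)-\zeta(t,\widetilde X),\qquad w=\frac\delta{|D|},\qquad A=\frac{|m-\widetilde m|^2}{|D|^2}.$$
Then
$$|w|\le\tfrac32,\qquad K|\delta|\le1/K,\qquad|m-\widetilde m|\le G|\delta|\le1/G.\tag{3.11}$$

*Step 1: equations for the distance and the angle.* The martingale part of $dD$ is $(m-\widetilde m)\,dW$, and its drift is $O(|D|)$. In four dimensions $\Delta_x\log|x|=2/|x|^2$, so
$$d\log|D|=(A+O(1))\,dt+\xi^\top dW,\qquad|\xi|^2=A.\tag{3.12}$$
Since $A\preceq G^2$, this also shows that $D$ does not reach zero by time $\tau$.

Both $Y$ and $\widetilde Y$ are martingales. Hence $d\delta=\alpha^\top dW$, where
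$$\alpha=m^\top\nabla\zeta(t,X)-\widetilde m^\top\nabla\zeta(t,\widetilde X),\qquad|\alpha|\preceq|D|(\sqrt A+\nu).$$
The product rule now gives
$$dw=O(A+\nu^2)\,dt+\Big(\frac\alpha{|D|}-w\xi\Big)^{\!\top}dW.\tag{3.13}$$

*Step 2: the noise in $\delta$ cannot cancel.* On $[6,7]$ we have $\chi_4=1$, so
$$|\alpha|=\nu\,\big|\nabla\zeta(t,X)-e^{iK\delta}\nabla\zeta(t,\widetilde X)\big|.$$
Taylor expansion about $x^*$, together with (3.11), gives
$$
\begin{aligned}
\nabla\zeta(t,X)-\nabla\zeta(t,\widetilde X)&=c_0(D^2,D^1,D^4,D^3)+O(\rho|D|),\\
(1-e^{iK\delta})\nabla\zeta(t,\widetilde X)&=-K\delta\,e_2+O\big((\rho+K^{-1})K|\delta|\big),\\
D^1&=\delta+O(\rho|D|).
\end{aligned}
$$
The vector whose length is $|\alpha|/\nu$ therefore equals
$$\big(c_0D^2,\ -(K-c_0)\delta,\ c_0D^4,\ c_0D^3\big)+O\big((\rho+K^{-1})(|D|+K|\delta|)\big).$$
For small $\rho$ and large $K$, the first vector has length at least $c(|D|+K|\delta|)$ and dominates the remainder. We fix such a $\rho$. Then, on $[6,7]$ and up to time $\tau$,
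$$\frac{|\alpha|}{|D|}\ge c_1\nu(1+K|w|),\qquad\tfrac12\nu K|w|\le\sqrt A\le\nu K|w|.\tag{3.14}$$
The second estimate follows from $|m-\widetilde m|=\nu|1-e^{iK\delta}|$.

*Step 3: the paths are very unlikely to stay together.* Let $H(w)=\int_0^w\arctan(Ks)\,ds$. For $|w|\le\frac32$,
$$0\le H\le3,\qquad|H'|\le2,\qquad H''=\frac K{1+K^2w^2}.$$
Put $V=\log|D|+\lambda H(w)$. For a sufficiently small constant $\lambda\in(0,1)$, equations (3.12) and (3.13) show that the drift of $V$ is at least
$$\frac A2-C\nu^2+\frac\lambda2H''(w)\Big|\frac\alpha{|D|}-w\xi\Big|^2.$$

Consider a time in $[6,7]$. If $|w|\le c_1/2$, then (3.14) makes the last term at least $c\nu^2K$. If $|w|>c_1/2$, then (3.14) gives $A/4\ge c\nu^2K$. Throughout $[5,\tau]$, the drift of $V$ is therefore at least
$$\frac A4-C\nu^2+c\nu^2K\,\mathbf 1_{[6,7]}(t).$$

The martingale part $M$ of $V-V_5$ has quadratic variation rate at most $C(A+\nu^2)$. Also $V_\tau-V_5\le\log(1/r)+3$, because $|D_5|=r$ and $|D_\tau|\le1$. On $\{\tau=7\}$ we obtain
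$$\log(1/r)+3\ge M_7+c_2[M]_7+c\nu^2K-C\nu^2.$$
By hypothesis, $K\ge C_0$ and $\log(1/r)\le\nu^2K/C_0$. For large $C_0$, applying (3.1) to $-M$ gives
$$\mathbb P(\tau=7)\le e^{-c\nu^2K}.\tag{3.15}$$

*Step 4: staying in the ball is much more likely.* While $X$ is in $\mathcal B$, its martingale part is $\int_5^t(1+\chi_4(\nu-1))\,dB$, where $B=\int(b/|b|)\,dW$ is a Brownian motion. By the small ball estimate, this Gaussian process stays within $\rho_0$ of zero during $[5,7]$ with probability at least $e^{-C_1\nu^2}$.

By (3.1) and (3.11), the martingale part of $D$ exceeds $\rho_0$ by time $\tau$ with probability at most $Ce^{-cG^2}$. If both martingale parts stay within $\rho_0$, Grönwall's inequality gives $|X-x^*|+|D|\le C_2\rho_0$ up to time $\tau$, with $C_2$ independent of $\rho_0$. Fix $\rho_0$ so that $C_2\rho_0<\rho$. Then neither path leaves $\mathcal B$.

Combining this with (3.15), and enlarging $C_0$, we get
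$$\mathbb P\big(|Y_\tau-\widetilde Y_\tau|=1/G\big)\ge e^{-C_1\nu^2}-Ce^{-c\nu^2K^2}-e^{-c\nu^2K}\ge\tfrac12e^{-C_1\nu^2}.$$

*Step 5: the separation persists.* Remove the conditioning, and set $\tau=5$ outside $\mathcal A_k$. Optional stopping and lemma 3.5 give
$$\mathbb E|Y_9-\widetilde Y_9|\ge\frac1{2G}e^{-C_1\nu^2}\,\mathbb P(\mathcal A_k)\ge e^{-CI_k},$$
since $G\le8^k$ and $\nu^2\le I_k$. Finally, $|z|\le(1\wedge|z|)^{1/2}(1+|z|)$. The Cauchy-Schwarz inequality and the uniform second moments give $\mathbb E|Y_9-\widetilde Y_9|\preceq\mathcal S(r)^{1/2}$, which proves the claim. ∎

### 3.5 Lower error bounds

Both a limited number of Brownian values and a small network error act as perturbations of the kind just studied.

**Lemma 3.7.** *In each of the three systems, for $N\ge1$ and $0<\epsilon\le1$,*
$$e_N\ge\tfrac12\mathcal S(N^{-4})-C/N\qquad\text{and}\qquad e_\infty(\epsilon)\ge\mathcal S(c_*\epsilon),$$
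*where $c_*=\int_2^3\chi_2^2\,dt\in[\frac12,1]$.*

**Proof.** Take a method of cost at most $N$ with output $P$. Allow it at most $n=N^2$ evaluations, and return zero if it requests another. The new output $P'$ differs from $P$ with probability at most $1/N$.

Let $\mathcal G$ be generated by the seed, the evaluations made, and all of $W$ except for the values of $W^1$ on $(2,3)$. Conditionally on $\mathcal G$, the path $W^1$ on $[2,3]$ consists of independent Brownian bridges between the evaluation times. This follows by induction: each new time is determined by information already conditioned on, and evaluating a bridge there splits it into two independent bridges.

On $[2,3]$ we have $dX=\chi_2X^1e_2\,dt+dW$. Thus $X_3$ is a $\mathcal G$-measurable vector plus $Ue_2$, where
$$U=\int_2^3\chi_2(t)W_t^1\,dt.$$
Conditionally on $\mathcal G$, this variable is Gaussian. The interval $[9/4,11/4]$ contains a subinterval of length $h\ge1/(2n+2)$ with no evaluation time in its interior. Even after revealing $W^1$ outside this subinterval, $U$ has variance $h^3/12$. Its conditional variance given $\mathcal G$ is therefore at least $cN^{-6}$. Shifting $U$ by $r=N^{-4}$ changes its conditional law by at most $C/N$ in total variation.

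The output $P'$ and the increments of $W$ after time 3 are $\mathcal G$-measurable. Given these increments, $Y_9$ and $\widetilde Y_9$ are the same measurable function of $X_3$ and $X_3+re_2$ respectively. Hence
$$\mathbb E(1\wedge|\widetilde Y_9-P'|)\le\mathbb E(1\wedge|Y_9-P'|)+C/N.$$
The triangle inequality gives $\mathcal S(r)\le2\,\mathbb E|Y_9-P|+C/N$, which is the first claim.

For the second claim take
$$\hat u(t,x)=u(t,x)+\epsilon\chi_2(t).\tag{3.16}$$
Substituting $\hat u$ for $u$ only adds the drift $\epsilon\chi_2^2e_2$ during $[2,3]$. From time 3 onwards, the resulting process is $\widetilde X$ with $r=c_*\epsilon$.

Moreover, $\hat u$ satisfies assumption 2.3 exactly for the system whose driver is $\phi=\epsilon\chi_2'(t)$. Apply lemma 3.1 to that system with zero network error, letting first $N$ and then $R$ tend to infinity. This gives $\widehat Y_N\to\widetilde Y_9$ in probability. Therefore $\liminf_N\mathbb E|Y_9-\widehat Y_N|\ge\mathcal S(c_*\epsilon)$. ∎

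**Theorem 3.8.** *Let $d\ge4$. In each case below there is a regular system with $\phi=0$ and $g(x)=x_1$ which has a unique square-integrable solution. Its coefficients are smooth, and each of their spatial derivatives of positive order is bounded. The inequalities hold for all large $N$ and small $\epsilon$.*

*(I) For every $p\ge2$, there is such a system with $bb^\top=I$ and $\mathbb E\,\Xi^p<\infty$ for which*
$$(\log N)^{-C}\le e_N\le(\log N)^{-c},\qquad e_\infty(\epsilon)\ge(\log(1/\epsilon))^{-C}.$$

*(II) There is such a system of growth $\Gamma(R)=1+R$ for which*
$$e^{-C(\log\log N)^2}\le e_N\le e^{-c(\log\log N)^2},$$
$$e^{-C(\log\log(1/\epsilon))^2}\le e_\infty(\epsilon)\le e^{-c(\log\log(1/\epsilon))^2}.$$

*(III) For every non-decreasing $\Gamma\ge1$ with $\limsup_{R\to\infty}\Gamma(R)/\log R=\infty$, there is such a system of growth $\Gamma$ for which*
$$\limsup_{N\to\infty}N^\gamma e_N=\limsup_{\epsilon\to0}\epsilon^{-\gamma}e_\infty(\epsilon)=\infty\qquad\text{for every }\gamma>0.$$

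**Proof.** For $d=4$ take the corresponding system from section 3.3. For $d>4$, append independent Brownian coordinates, which can be included in a method's seed. The structural claims follow from lemmas 3.3 and 3.4.

In systems I and II, given a small $r$, take the least $k$ with $8^k\ge C_0\log(1/r)$. Then $k\preceq\log\log(1/r)$. Lemma 3.6 gives
$$\mathcal S(r)\ge(\log(1/r))^{-C}\qquad\text{and}\qquad\mathcal S(r)\ge e^{-C(\log\log(1/r))^2}$$
respectively. Lemma 3.7 now gives the lower bounds.

The upper bounds in (II) follow from theorem 3.2. In (I) we have $|\nabla u|\le2\sigma_0(u)$, so lemma 3.1 applies with $L=CR^2$. Taking $\hat u=u$ and $R=c(\log N)^{1/4}$ gives $\mathbb E(1\wedge\mathcal E^2)\preceq(\log N)^{-1/2}$. Truncating $\widehat Y_N$ to $[-M,M]$, for $M\ge1$, produces a method with error at most
$$M^{-1}\,\mathbb EY_9^2+2M\,\mathbb E(1\wedge\mathcal E).$$
The choice $M=(\log N)^{1/8}$ gives $e_N\preceq(\log N)^{-1/8}$.

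In system III, the hypothesis on $\Gamma$ and its monotonicity provide a subsequence along which $G_k/k\to\infty$. Along it, $\nu_k=k$ eventually. Put $N_k=\lfloor\exp(kG_k/(4C_0))\rfloor$. Lemma 3.6 gives
$$\mathcal S(N_k^{-4})\ge e^{-Ck^2}=N_k^{-o(1)}.$$
Lemma 3.7, with $N=N_k$ and $\epsilon=N_k^{-4}/c_*$, completes the proof. ∎

**Remark 3.1.** The approximation (3.16) has the exact gradient and the exact terminal condition, and every derivative of its error is $O(\epsilon)$. Measuring the network's error in a $C^j$-norm would therefore not remove the obstruction.

**Corollary 3.8.1.** *Let $d\ge4$ and let $\Gamma\ge1$ be non-decreasing. The following are equivalent.*

1. *$\Gamma(R)=O(\log R)$.*
2. *Every regular system of growth $\Gamma$ satisfies $\mathbb E\mathcal E\preceq\eta^\gamma$ for some $\gamma>0$.*
3. *Every regular system of growth $\Gamma$ satisfies $e_N\preceq N^{-\gamma}$ for some $\gamma>0$.*

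**Proof.** The first statement implies the second by theorem 3.2. The second implies the third on taking $\hat u=u$. The third implies the first by theorem 3.8(III). ∎

The following table summarises the results for regular systems with $d\ge4$.

| Hypothesis | Guarantee for the scheme | Obstruction for every method |
|---|---|---|
| Growth $o(\log R)$ | $\eta^\gamma$ for every $\gamma<1$ | |
| Growth $O(\log R)$ | $\eta^\gamma$ for some $\gamma>0$ | |
| Any other growth $\Gamma$ | | No polynomial rate |
| Growth $1+R$ | $e^{-c(\log\log(1/\eta))^2}$ | $e^{-C(\log\log N)^2}$ |
| $bb^\top=I$, with no growth bound on $u$ | | $(\log N)^{-C}$ |

### 3.6 Multilevel Monte Carlo and residuals

The standard complexity theorem for multilevel Monte Carlo [7] requires the variances of the corrections to decay geometrically. In the framework of [19], the levels share a Brownian path and use successively finer grids and better networks. No such choice of grids and networks meets this requirement in our examples.

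**Corollary 3.8.2.** *In any system from theorem 3.8, let $P_l$ be methods of cost $O(2^l)$ which use the same Brownian motion and converge to $Y_T$ in $L^1$. There is no $\gamma>0$ for which $\mathbb V(P_l-P_{l-1})=O(2^{-\gamma l})$.*

**Proof.** Since $\mathbb EY_T=0$, the difference $Y_T-(P_l-\mathbb EP_l)$ is the $L^1$-limit of the sums of the centred corrections above level $l$. The stated variance bound would make its norm $O(2^{-\gamma l/2})$. As $P_l-\mathbb EP_l$ is itself a method, this would give $e_N\preceq N^{-\gamma/2}$, contradicting theorem 3.8. ∎

The residuals used in a posteriori estimates such as [5, 18] do not reveal the difficulty either.

**Corollary 3.8.3.** *In system II, run (2.2) with $\hat u=u$, and put $\widehat Z_n=b(t_n,\widehat Y_n)^\top\nabla u(t_n,\widehat X_n)$. Then $\widehat Y_N=g(\widehat X_N)$ and*
$$\max_{n\le N}\mathbb E\Big|\widehat Y_n-\widehat Y_0-\sum_{j<n}\widehat Z_j^\top\Delta W_j\Big|^2\preceq\Delta t,$$
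*although $\mathbb E|Y_T-\widehat Y_N|\ge e^{-C(\log\log N)^2}$ for large $N$.*

**Proof.** Every derivative of $S$, $F$, $a$, and $b$ has polynomial growth. By (3.8) and the linear growth of $u$, so does every derivative of $u$. The continuous Euler-Maruyama interpolation $\widehat X_t$ has bounded moments of every order, and $\|\widehat X_t-\widehat X_n\|_{L^q}\le C_q\Delta t^{1/2}$ on $[t_n,t_{n+1}]$.

By Itô's formula and (3.6), the drift of $u(t,\widehat X_t)$ therefore has $L^2$-norm $O(\Delta t^{1/2})$. The same holds for the difference between its stochastic integrand and $\widehat Z_n$. Integration gives the residual bound, and the lower bound is theorem 3.8(II). ∎

## 4 Future research

### 4.1 Dimension and constants

Our construction uses four dimensions to combine complex rotations with the positive drift in (3.12). We make no claim about lower bounds for $d\le3$. We have also not identified the optimal constants in the exponents of theorem 3.8. The bounds are asymptotic and are driven by rare events.

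### 4.2 Other information and other couplings

Lemma 3.7 concerns point evaluations of the driving Brownian motion. Methods given Lévy areas or arbitrary linear functionals would need a further argument.

Our lower bounds also concern pathwise accuracy, and do not show that expectations are hard to estimate. The rotation in (3.5) does not affect the law of $(X,Y)$. This suggests studying multilevel couplings that align the diffusion matrices of the two levels before sharing their noise.

## 5 Conclusions

For coupled forward-backward systems in dimensions $d\ge4$, smooth globally Lipschitz data, non-degenerate noise, and unique solvability do not together guarantee a polynomial strong rate. An analysis such as that of [19] therefore needs some further hypothesis.

Among regular systems for which $u$ grows at most linearly, the bounded gradient assumed there can be replaced by logarithmic growth while retaining a polynomial rate. For $d\ge4$ no weaker growth bound suffices. Under the linear growth allowed for decoupled systems in [19], the slowest possible rate for coupled systems is $\exp(-\Theta((\log\log N)^2))$, even with exact knowledge of $u$ and adaptive sampling.
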